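# A Short Proof of Vogel's Theorem on Random Approximations of Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a multiobjective problem contains estimated quantities, one needs to know how far its efficient points can be from the true ones. Vogel showed that, under two growth conditions on the true image set, a confidence statement for the image sets carries over to the weakly efficient and the efficient points. We derive both parts of her theorem from one lemma with a two-line proof.

For the efficient points we assume external stability in the approximate problem, as the original proof tacitly does. A closed approximate image set also suffices. An example shows that the assertion is false without some assumption of this kind.

Short proofs are added for the image sets and the solution sets, under Vogel's continuity and growth conditions. For a compact true image set, the two conditions of the main theorem are shown to be necessary for the underlying deterministic inclusions.

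**Keywords:** multiobjective programming, stability, confidence sets, efficient points, external stability

## 1 Introduction

A decision maker who replaces unknown data by estimates solves a random problem in place of the true one. Confidence sets quantify the resulting error for every sample size. For one objective such sets were obtained by Pflug [3] and Vogel [6].

With several objectives, the optimal value is replaced by the set of efficient points. Its qualitative stability was studied by Naccache [2] and in the book [4]. Bednarczuk [1] obtained Hölder estimates by means of a containment rate, which is related to condition (C1) below. Rates for convergence in probability are considered in [5].

Confidence sets for multiobjective problems were derived by Vogel [7]. The central result, Theorem 2 of [7], assumes that the approximate and the true image sets are close with high probability. Under a condition (C1) it yields an inner approximation of the weakly efficient points. Under a condition (C2) it yields an outer approximation of the efficient points. The proof in [7], the only one we know, treats the two parts separately, each by an indirect argument with a case distinction.

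We show that both parts express the same fact. To each true image point we attach a set, called its cell. Each of (C1) and (C2) says that a certain set contains a cell, and every cell contains an approximate image point together with all approximate image points below it. This proves the theorem, with the same rates and the same tail behavior function.

The basic steps of choosing a nearby point and passing to an efficient point below it are classical [4], and they also occur in [7]. Our contribution is the reduction to one lemma, which removes the case distinctions and shows that parts of the hypotheses are not needed.

One correction is unavoidable. The second part of the theorem is stated in [7] for a nonempty approximate efficient set. Its proof uses the stronger property that every approximate image point lies above an efficient one, and the statement is false as printed. We prove it with this property made explicit, and we recover the printed form for closed image sets. These comments and all theorem numbers refer to the preprint [7]; we have not compared it with the journal version.

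Section 2 fixes the notation, and section 3 treats the image sets. Section 4 contains the main proof and does not depend on section 3. Section 5 covers the solution sets, and section 6 proves a converse. Theorem 4-M of [7] and the relaxation approach are not considered.

## 2 Mathematical Model

The true problem and its approximations are

$$(P_0)\quad \min_{x\in\Gamma_0} f_0(x),\qquad\qquad (P_n(\omega))\quad \min_{x\in\Gamma_n(\omega)} f_n(x,\omega).$$

Here $\Gamma_0\neq\emptyset$ and $\Gamma_n(\omega)$ are subsets of $R^p$, and the objective functions take values in $R^k$, ordered by the cone $R^k_+$. As in [7], $\Gamma_n(\omega)$ need not be closed and $f_n$ need not be continuous. We often omit $\omega$. If an event is not known to be measurable, $P$ means outer probability.

The efficient and the weakly efficient points of a set $F\subset R^k$ form the sets

$$E(F):=\{y\in F:\ F\cap(y-R^k_+)=\{y\}\},$$
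$$W(F):=\{y\in F:\ F\cap(y-\operatorname{int}R^k_+)=\emptyset\}.$$

The set $E(F)$ is *externally stable* if $F\subset E(F)+R^k_+$. This holds for compact $F$: for $b\in F$, any minimizer of the coordinate sum on $F\cap(b-R^k_+)$ is efficient.

For $n\ge 0$ put $F_n:=f_n(\Gamma_n)$, $E_n:=E(F_n)$ and $W_n:=W(F_n)$. The solution sets $S_n$ and $S_n^W$ consist of the points of $\Gamma_n$ that $f_n$ maps into $E_n$ and $W_n$, respectively.

With the Euclidean distance $d$, let $U_\varepsilon A:=\{y: d(y,A)<\varepsilon\}$. Two sets $A$ and $B$ are called *$\delta$-close* if $A\subset U_\delta B$ and $B\subset U_\delta A$.

Convergence rates $\beta_{n,\kappa}$ are positive numbers that decrease to zero as $n\to\infty$. Tail behavior functions $\mathcal H$ are nonnegative and satisfy $\mathcal H(\kappa)\to0$ as $\kappa\to\infty$. A random relation holds *with tail $\mathcal H$* if, for all $n$ and $\kappa>0$, it fails with probability at most $\mathcal H(\kappa)$. Tails add when relations are combined. It therefore suffices to argue for a fixed $\omega$ at which the assumed relations hold.

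Let $\Lambda$ be the set of nondecreasing, nonconstant, right-continuous functions $\lambda:[0,\infty)\to[0,\infty)$ with $\lambda(0)=0$. Put $\lambda^{-1}(\beta):=\inf\{z:\lambda(z)>\beta\}$, where $\inf\emptyset=\infty$. Right-continuity gives, for $\beta>0$,

$$\varepsilon=\lambda^{-1}(\beta)<\infty\quad\Longrightarrow\quad \lambda(\varepsilon)\ge\beta\ \text{ and }\ \varepsilon>0. \tag{1}$$

## 3 Approximation of the Image Set

Let $U\Gamma_0$ be a fixed neighborhood of $\Gamma_0$, and write $\beta_j$ for a rate $\beta^{(j)}_{n,\kappa}$. In this section and in section 5 we consider, as in [7], only those $n$ and $\kappa$ for which $U_{\beta_1}\Gamma_0\subset U\Gamma_0$. The following conditions will be used.

**(CΓ-i)** $\Gamma_n\subset U_{\beta_1}\Gamma_0$ with tail $\mathcal H_1$.

**(CΓ-o)** $\Gamma_0\subset U_{\beta_1}\Gamma_n$ with tail $\mathcal H_1$.

**(Cf)** $\sup_{x\in U\Gamma_0}\|f_n(x)-f_0(x)\|<\beta_2$ with tail $\mathcal H_2$.

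**(Sf)** There is $\lambda\in\Lambda$ such that, for all $\varepsilon>0$ and $x,x'\in U\Gamma_0$, $\|f_0(x)-f_0(x')\|\ge\varepsilon$ implies $\|x-x'\|\ge\lambda(\varepsilon)$.

**Theorem 1.** Assume (Cf) and (Sf), and let $\gamma:=\beta_2+\lambda^{-1}(\beta_1)$. Then (CΓ-i) implies $F_n\subset U_\gamma F_0$, and (CΓ-o) implies $F_0\subset U_\gamma F_n$, each with tail $\mathcal H_1+\mathcal H_2$.

**Proof.** If $x\in\Gamma_0$ and $x'\in\Gamma_n$ satisfy $\|x-x'\|<\beta_1$, then both lie in $U\Gamma_0$. By (Cf), (Sf) and (1),

$$\|f_n(x')-f_0(x)\|\le\|f_n(x')-f_0(x')\|+\|f_0(x')-f_0(x)\|<\gamma .$$

Condition (CΓ-i) provides such an $x$ for every $x'$, and (CΓ-o) provides such an $x'$ for every $x$. □

Since $\gamma\le\max\{2\beta_2,2\lambda^{-1}(\beta_1)\}$, this contains Theorems 1-(i) and 1-(ii) of [7].

## 4 Approximation of the Efficient and the Weakly Efficient Points

For $a\in F_0$ and $\delta>0$ we define the *cell*

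$$Z_\delta(a):=U_\delta F_0\cap\big(U_\delta\{a\}-R^k_+\big).$$

It is a thickened version of the familiar section $F_0\cap(a-R^k_+)$.

**Lemma 4.1.** If $F$ is $\delta$-close to $F_0$, then each cell $Z_\delta(a)$ contains a point $b\in F$ together with all points of $F$ below $b$.

**Proof.** Choose $b\in F\cap U_\delta\{a\}$. Every $z\in F$ with $z\le b$ lies in $U_\delta F_0$ and in $U_\delta\{a\}-R^k_+$. □

**Theorem 2.** Assume

**(CF)** $F_n$ and $F_0$ are $\beta_{n,\kappa}$-close with tail $\mathcal H$.

(i) Let $\delta_1\in\Lambda$ satisfy

**(C1)** $\forall\varepsilon>0\ \ \forall y\in U_{\delta_1(\varepsilon)}F_0\setminus U_\varepsilon W_0\ \ \exists y_0\in W_0:\ U_{\delta_1(\varepsilon)}\{y_0\}\subset y-\operatorname{int}R^k_+$.

Then, with $\beta^{(i)}_{n,\kappa}:=\delta_1^{-1}(\beta_{n,\kappa})$, for all $\kappa>0$

$$\sup_{n\in N}P\{W_n\setminus U_{\beta^{(i)}_{n,\kappa}}W_0\neq\emptyset\}\le\mathcal H(\kappa).$$

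(ii) Let $\delta_2\in\Lambda$ satisfy

**(C2)** $\forall\varepsilon>0\ \ \forall y_0\in E_0\ \ \exists y_1\in E_0:\ U_{\delta_2(\varepsilon)}\{y_1\}\subset U_\varepsilon\{y_0\}$ and
$\big[(U_{\delta_2(\varepsilon)}\{y_1\}-R^k_+)\setminus U_\varepsilon\{y_0\}\big]\cap U_{\delta_2(\varepsilon)}F_0=\emptyset$.

Then, with $\beta^{(o)}_{n,\kappa}:=\delta_2^{-1}(\beta_{n,\kappa})$, for all $\kappa>0$

$$\sup_{n\in N}P\{E_n\text{ is externally stable and }E_0\setminus U_{\beta^{(o)}_{n,\kappa}}E_n\neq\emptyset\}\le\mathcal H(\kappa).$$

**Proof.** Fix an $\omega$ at which the relation in (CF) holds. For $j=1$ or $j=2$ put $\varepsilon:=\delta_j^{-1}(\beta_{n,\kappa})$ and $\delta:=\delta_j(\varepsilon)$. By (1), $F_n$ is $\delta$-close to $F_0$, so Lemma 4.1 applies.

(i) Let $y\in F_n\setminus U_\varepsilon W_0$. By (C1), the set $y-\operatorname{int}R^k_+$ contains a ball $U_\delta\{y_0\}$, and hence the cell $Z_\delta(y_0)$. So it contains a point of $F_n$, and $y\notin W_n$.

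(ii) Let $y_0\in E_0$. The second clause of (C2) says that $U_\varepsilon\{y_0\}$ contains the cell $Z_\delta(y_1)$. So it contains some $b\in F_n$ and all points of $F_n$ below $b$. By external stability one of these is efficient, and $y_0\in U_\varepsilon E_n$. □

We have taken $\varepsilon$ to be finite. For $\varepsilon=\infty$ the inclusions say no more than that $W_0$, respectively $E_n$, is nonempty. The first follows from (C1), applied to any $y\in F_0$ at an argument where $\delta_1$ is positive. The second follows from $F_n\ne\emptyset$ and external stability.

The proof uses neither the first clause of (C2) nor the efficiency of the points $y_0$ in (C1) and $y_1$ in (C2). Any points of $F_0$ will do.

The next assertion gives part (ii) in the form printed in [7].

**Corollary 4.2.** Assume (CF) and (C2). Suppose that, for each $n$ and $\omega$, the set $F_n(\omega)$ is closed or $E_n(\omega)$ is externally stable. Then for all $\kappa>0$

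$$\sup_{n\in N}P\{E_n\neq\emptyset\text{ and }E_0\setminus U_{\beta^{(o)}_{n,\kappa}}E_n\neq\emptyset\}\le\mathcal H(\kappa).\tag{2}$$

**Proof.** Only a closed $F_n$ and a finite $\varepsilon$ remain to be considered. The proof of (ii) gives $b\in F_n$ with $F_n\cap(b-R^k_+)\subset U_\varepsilon\{y_0\}$. This section is compact, and a minimizer of the coordinate sum on it is efficient. □

The corollary applies whenever $\Gamma_n(\omega)$ is compact and $f_n(\cdot,\omega)$ is continuous, in particular to the Markowitz model of [7]. Without its additional assumption, (2) can fail.

**Example.** Let $p=k=2$, let $f_0=f_n$ be the identity, and put

$$\Gamma_0=\{(0,1),(1,0)\},\qquad \Gamma_n=\{(0,1)\}\cup\{(1+s,0):\ 0<s<\tfrac1{4n}\}.$$

Condition (CF) holds with $\beta_{n,\kappa}=\frac1{4n}$ and any $\mathcal H$.

Condition (C2) holds with $y_1=y_0$ and $\delta_2(\varepsilon)=\varepsilon/4$. Indeed, $Z_\delta(y_0)=U_\delta\{y_0\}$ for $\delta\le\frac12$, and $Z_\delta(y_0)\subset U_{\delta+\sqrt2}\{y_0\}\subset U_{4\delta}\{y_0\}$ for $\delta>\frac12$.

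Thus $\beta^{(o)}_{n,\kappa}=1/n$. However, $E_n=\{(0,1)\}$ has distance $\sqrt2$ from $(1,0)\in E_0$. The probability in (2) therefore equals 1 for all $n$ and $\kappa$.

## 5 Approximation of the Solution Sets

To pass from images to decisions, we use the following conditions of [7]. The last two are of the type supplied by section 4.

**(Gf)** There is $\mu\in\Lambda$ such that, for all $\varepsilon>0$ and $x,x'\in U\Gamma_0$, $\|x-x'\|\ge\varepsilon$ implies $\|f_0(x)-f_0(x')\|\ge\mu(\varepsilon)$.

**(CW)** $W_n\subset U_{\beta_3}W_0$ with tail $\mathcal H_3$.

**(CE)** $E_0\subset U_{\beta_3}E_n$ with tail $\mathcal H_3$.

**Theorem 3.** Assume (CΓ-i), (Cf) and (Gf), and let $\gamma:=\mu^{-1}(\beta_2+\beta_3)$. Then (CW) implies $S_n^W\subset U_\gamma S_0^W$, and (CE) implies $S_0\subset U_\gamma S_n$, each with tail $\mathcal H_1+\mathcal H_2+\mathcal H_3$.

**Proof.** By (CΓ-i), $\Gamma_n\subset U\Gamma_0$. If $x\in\Gamma_0$ and $x'\in\Gamma_n$ satisfy $\|f_n(x')-f_0(x)\|<\beta_3$, then (Cf) gives $\|f_0(x')-f_0(x)\|<\beta_2+\beta_3$. Hence $\|x-x'\|<\gamma$ by (Gf) and (1). Condition (CW) provides such an $x\in S_0^W$ for every $x'\in S_n^W$, and (CE) provides such an $x'\in S_n$ for every $x\in S_0$. □

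This contains Theorems 3 and 4 of [7], where the rate is $\max\{\gamma,\beta_1,\beta_2\}$.

## 6 Necessity of the Conditions

For compact $F_0$, Lemma 4.1 has a converse. It shows that nothing is lost by working with cells.

**Lemma 6.1.** Let $F_0$ be compact and $\delta>0$, and suppose that $M\subset R^k$ contains no cell $Z_\delta(a)$. Then some finite set $F$ is $\delta$-close to $F_0$ and satisfies $E(F)\cap M=\emptyset$.

**Proof.** For each $a\in F_0$ choose $z_a\in Z_\delta(a)\setminus M$ and then $b_a\in U_\delta\{a\}$ with $z_a\le b_a$. Finitely many of the balls $U_\delta\{b_a\}$ cover $F_0$. Let $F$ consist of the corresponding points $b_a$ and $z_a$. Then $F$ is $\delta$-close to $F_0$, and each of its efficient points is one of the $z_a$. □

**Theorem 4.** Let $F_0$ be compact and $\varepsilon,\delta>0$.

(i) If $W(F)\subset U_\varepsilon W_0$ for every finite set $F$ that is $\delta$-close to $F_0$, then (C1) holds at $\varepsilon$ with $\delta_1(\varepsilon)=\delta$.

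(ii) If $E_0\subset U_\varepsilon E(F)$ for every such $F$, then (C2) holds at $\varepsilon$ with $\delta_2(\varepsilon)=\delta$.

**Proof.** Each $a\in F_0$ lies above some $a'\in E_0\subset W_0$, and then $U_\delta\{a'\}\subset Z_\delta(a')\subset Z_\delta(a)$. So it suffices to find a cell in each of the sets $M$ below.

(i) Let $y\in U_\delta F_0\setminus U_\varepsilon W_0$ and $M:=y-\operatorname{int}R^k_+$. If $M$ contains no cell, take $F$ from Lemma 6.1. Since $E(F)$ is externally stable and $M-R^k_+=M$, we have $F\cap M=\emptyset$. Then $F\cup\{y\}$ is $\delta$-close to $F_0$ and has $y$ as a weakly efficient point, contrary to the assumption.

(ii) Let $y_0\in E_0$ and $M:=U_\varepsilon\{y_0\}$. By assumption $M$ meets $E(F)$ for every finite $F$ that is $\delta$-close to $F_0$. By Lemma 6.1 it contains a cell. □

## References

[1] E.M. Bednarczuk: *Upper Hölder continuity of minimal points.* J. Convex Analysis, 9, 327–338, 2002.

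[2] P.H. Naccache: *Stability in multicriteria optimization.* J. Math. Anal. Appl., 68, 441–453, 1979.

[3] G.C. Pflug: *Stochastic optimization and statistical inference.* In: Stochastic Programming, A. Ruszczyński, A. Shapiro, eds., Handbooks in Operations Research and Management Science, Vol. 10, Elsevier, 427–482, 2003.

[4] Y. Sawaragi, H. Nakayama, T. Tanino: *Theory of Multiobjective Optimization.* Academic Press, New York, 1985.

[5] S. Vogel: *On stability in multiobjective programming - A stochastic approach.* Math. Programming, 56, 91–119, 1992.

[6] S. Vogel: *Universal confidence sets for solutions of optimization problems.* SIAM J. on Optimization, 19, 1467–1488, 2008.

[7] S. Vogel: *Random approximations in multiobjective optimization.* Preprint M 14/12, TU Ilmenau, 2014. Journal version: Math. Programming, 164, 29–53, 2017.
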